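\documentclass[aps,prx,twocolumn,10pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\aB}{\alpha_{\rm BBP}}

\begin{document}

\title{Pooling spiked matrices below their BBP thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A discontinuous Baik--Ben Arous--P\'ech\'e (BBP) transition suggests that a matrix just below threshold holds much information about the hidden signal, although its leading eigenvector shows none in high dimension. We measure this information by pooling. We consider a fixed number $L\ge2$ of real symmetric matrices that share a rank-one signal, uniform on the sphere. The noises are independent and rotationally invariant, and the model parameters are known. We assume two regularity conditions, which hold for the randomly rotated deformed GOE and for reweighted Wishart matrices with more samples than dimensions. Each matrix then has an explicit strength $s_l$, and weak recovery is possible if and only if $\sum_l s_l>1$. We find the best overlap that any estimator can reach, and prove that one eigenvector of an explicit nonlinear combination of the matrices reaches it. This overlap is continuous in the positive spike amplitudes, so a second matrix removes the jump. At a regular edge with density exponent $a-1>1$, a second, Gaussian matrix with a small spike $\beta$ lowers the threshold by an amount of order $\beta^{1/(a-1)}$, and the overlap follows a universal scaling function. For correlated noises with a polynomial potential, bounded norms and convergent moments, we find the corresponding optimum among subspaces of sublinear dimension.
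\end{abstract}

\maketitle

\section{Introduction}

A rank-one signal added to a large random matrix becomes visible in the leading eigenvector once its amplitude exceeds a critical value. This is the BBP transition \cite{EJ,BBP,BGN}. For the classical ensembles, the overlap with the signal starts from zero at the threshold.

Bocchi, Biroli, Cammarota and Ricci-Tersenghi \cite{BBCR} recently developed the theory of a different scenario. If the noise density vanishes at its upper edge like $(\lambda_+-\lambda)^{a-1}$ with $a>2$, the overlap jumps. Such edges occur in deformed Wigner and Wishart matrices \cite{LS,KLP}, and a similar jump was found in Hessians of neural networks \cite{ABC}. Ref.~\cite{BBCR} argues that the leading eigenvector remains informative in a region of width $N^{-1/a}$ below the threshold, where $N$ is the matrix size.

That region closes as $N\to\infty$. This leaves a basic question: how much does a matrix at a fixed distance below threshold know about the signal, and can this knowledge be used? We give the question an operational form by supplying further noisy matrices with the same signal, each possibly below its own threshold. For Gaussian noise a weighted average is a sufficient statistic, and nothing new happens. For the noises that produce a jump, averaging can miss the true threshold by an arbitrarily large factor.

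We solve this pooling problem for independent, rotationally invariant noises under two regularity conditions. Theorem~\ref{thm:main} gives an additive criterion for recovery, the optimal overlap among all estimators, and a spectral estimator that attains it. It also shows that the discontinuity is unstable: with any second matrix, the optimal overlap is continuous. Theorem~\ref{thm:scaling} describes what replaces the jump. The pre-critical region becomes a phase that persists at $N=\infty$, with a width that is a small power of the second amplitude. Theorem~\ref{thm:corr} extends the optimality of spectral methods, in a weaker subspace form, to correlated noises with polynomial potentials.

The closest earlier work concerns either one matrix or Wigner noise. For one matrix with invariant noise, optimal errors were predicted by replica and TAP methods in Refs.~\cite{BCMS,BCXM}, and optimal message passing was analyzed in Ref.~\cite{DLM}. See Ref.~\cite{Chen} for rectangular matrices. The function $Q$ used below comes from this literature: it appears in Ref.~\cite{DLM} and is equivalent to the preprocessing of Ref.~\cite{BCXM}. For several Wigner matrices, sharp spectral thresholds are obtained in Ref.~\cite{YSL}. Our equation for the overlap has the form of an expectation-consistent fixed point \cite{OW}. The spectral analysis uses conditional freeness \cite{BLS,CDG} and an operator inequality of Lehner's type \cite{Lehner}. To our knowledge, the pooling law for non-Gaussian invariant noise, the matching bound on all estimators, and the scaling theory are new.

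The main text states the results and applies them to the two ensembles of Ref.~\cite{BBCR}. The longer proofs are in the appendices.

\section{Spectral Theory of Pooled BBP Transitions}

We observe the real symmetric $N\times N$ matrices
\begin{equation}
M_l=A_l+\alpha_l\,vv^\top,\qquad l=1,\dots,L.
\label{eq:model}
\end{equation}
The signal $v$ is independent of the noises and has the uniform law $\omega$ on the unit sphere. The number $L$ and the amplitudes $\alpha_l>0$ are fixed. The amplitudes and the noise laws are known. Limits of random quantities are in probability as $N\to\infty$, and ``w.h.p.'' means with probability tending to one. \emph{Weak recovery} means computing from the data a unit vector $\hat v$ with $|\hat v\cdot v|\ge c$ w.h.p., for some $c>0$.

We use three assumptions.
\begin{itemize}
\item[(A1)] The $A_l$ are independent, and their laws are invariant under orthogonal conjugation. Their norms are bounded by a constant w.h.p., and their empirical spectral laws converge to deterministic laws $\rho_l$.
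\item[(A2)] Each $g_l(z)=\int(z-\lambda)^{-1}\rho_l(d\lambda)$ extends continuously from the lower half-plane to the real axis.
\item[(A3)] Each $A_l$ has a density $p_l$. There are a constant $C$, an open interval $U$ and a compact interval $U_0\subset U$, all independent of $N$, with the following properties. The spectrum of $A_l$ lies in $U_0$ w.h.p., and $\log p_l(A)+CN\Tr A^2$ is finite and convex on the matrices with spectrum in $U$.
\end{itemize}
Under (A2), $\rho_l$ has the continuous density $\operatorname{Im}g_l/\pi$. Assumption (A3) is not needed to analyze our estimator. It serves to limit what other estimators can learn from the fine positions of the eigenvalues.

\subsection{The Strength of One Matrix}

We drop the index $l$ and assume (A1) and (A2). By the Sherman--Morrison formula, the spectral measure of $M$ in the direction $v$ converges to the law $\nu$ with Stieltjes transform $g/(1-\alpha g)$. Define the bounded continuous function
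\begin{equation}
Q(\lambda)=|1-\alpha g(\lambda)|^2,\qquad\lambda\in\R .
\end{equation}
On the open set $\{Q>0\}$, Stieltjes inversion shows that $\nu$ has density $\rho/Q$. Where $Q=0$, the function $g$ is real and $\rho$ vanishes. Therefore
\begin{equation}
Q\,d\nu=d\rho .
\label{eq:RN}
\end{equation}
A BBP outlier is a zero of $Q$ at which $\nu$ has an atom. Below the threshold there may be no such atom, but $\nu$ still differs from $\rho$, since its mean is larger by $\alpha$.

We call the number
\begin{equation}
s=1-\Big(\int\frac{d\nu}{Q}\Big)^{-1}=\frac{\chi^2(\nu\|\rho)}{1+\chi^2(\nu\|\rho)}
\label{eq:s}
\end{equation}
the \emph{strength} of the matrix. Here $\chi^2$ is the chi-squared divergence. If $\nu\{Q=0\}>0$ then $s=1$. Otherwise the integral equals $\int|1-\alpha g|^{-4}d\rho$.

To describe the overlap we need a function that extends this number. For $w>0$ let
\begin{equation}
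F(w)=\int\frac{w\,d\nu}{Q+w}=1-\int\frac{d\rho}{Q+w}.
\end{equation}
It increases strictly from $\nu\{Q=0\}$ to $1$. For $0<y<1$ put $w(y)=\inf\{w>0:F(w)>y\}$ and
\begin{equation}
S(y)=1-\frac{1-y}{y}\,w(y).
\label{eq:S}
\end{equation}
We also set $w(0)=0$.

\begin{lemma}\label{lem:S}
The function $S$ is positive and jointly continuous in $(y,\alpha)$. It equals $1$ for $y\le\nu\{Q=0\}$, and is analytic and strictly decreasing beyond that point. Moreover $S(0+)=s$ and $S(1-)=0$.
\end{lemma}

\begin{proof}
The function $F$ is jointly continuous in $(w,\alpha)$ and analytic in $w$, with $F'>0$. This gives continuity and analyticity. Let $H(w)=\int(Q+w)^{-1}d\nu$. When $w=w(y)>0$ we have $y=wH(w)$, so $1-S=1/H(w)-w$. The derivative in $w$ is $-H'/H^2-1$. By Cauchy--Schwarz it is positive unless $Q$ is $\nu$-a.e.\ constant, which would force $\nu=\rho$. Finally, $1/H-w$ tends to $1-s$ as $w\to0$, and to $\int Q\,d\nu=1$ as $w\to\infty$.
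\end{proof}

\subsection{Pooling: General Theory}

Let $L\ge2$. If $\sum_ls_l\le1$, set $m=0$. Otherwise, Lemma~\ref{lem:S} shows that there is a unique $m\in(0,1)$ with
\begin{equation}
\boxed{\ \sum_{l=1}^LS_l(m^2)=1\ }
\label{eq:state}
\end{equation}
Indeed, at a root every $S_l$ is smaller than one, so the sum is strictly decreasing there. Our estimator is the lowest unit eigenvector $\hat v$ of the \emph{pooled matrix}
\begin{equation}
\boxed{\ K=\sum_{l=1}^LQ_l(M_l)-(L-1)\ }
\label{eq:K}
\end{equation}
where $Q_l$ acts on the eigenvalues of $M_l$. Write $\pi_M$ for the posterior density of the signal with respect to $\omega$.

\begin{theorem}\label{thm:main}
Let $L\ge2$ and assume {\rm(A1)} and {\rm(A2)}.
\begin{enumerate}
\item[(i)] If $\sum_ls_l>1$, the lowest eigenvalue of $K$ tends to zero, the next one exceeds a positive constant w.h.p., and $|\hat v\cdot v|^2\to m^2$.
\item[(ii)] Assume also {\rm(A3)}. Let $d_N=o(N)$, and let $\Pi$ be any orthogonal projection of rank at most $d_N$ computed from the data. For every $\eps>0$, w.h.p.\ $|\Pi v|^2\le m^2+\eps$.
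\item[(iii)] Under {\rm(A3)}, $N^{-1}\log\pi_M(v)\to I$, where
\begin{align*}
2I={}&\sum_l\int\log\big(Q_l+w_l(m^2)\big)\,d\rho_l\\
&+(L-1)\log(1-m^2).
\end{align*}
\item[(iv)] The number $m$ is a continuous function of $(\alpha_1,\dots,\alpha_L)\in(0,\infty)^L$.
\end{enumerate}
In particular, under {\rm(A1)--(A3)}, weak recovery is possible if and only if $\sum_ls_l>1$.
\end{theorem}

Part (ii) places no limit on computation, so there is no hard phase. By invariance, part (i) holds for every deterministic unit vector $v$. Thus $m$ is also the minimax overlap.

The result has a simple interpretation. To exponential order, the posterior given $M_l$ behaves like a Gaussian law with inverse covariance $NQ_l(M_l)$. Multiplying $L$ posteriors and removing $L-1$ copies of the prior gives Eq.~\eqref{eq:K}. If $\mu$ is the limiting spectral law of $K$, the Gaussian modes account for a squared norm $\int k^{-1}\mu(dk)$. The remainder condenses on a zero mode:
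\begin{equation}
m^2=1-\int\frac{\mu(dk)}{k}.
\label{eq:cond}
\end{equation}
The proof, including Eq.~\eqref{eq:cond}, is in Appendices~\ref{app:vol}--\ref{app:opt}. The positive half of the recovery criterion needs no regularity.

\begin{corollary}\label{cor:var}
Assume only {\rm(A1)}, and define $s_l$ by the last expression in Eq.~\eqref{eq:s}. If $\sum_ls_l>1$, a spectral method achieves weak recovery. In particular, $L$ matrices with the same $\rho$ and $\alpha$ suffice when $(L-1)\alpha^2>\operatorname{Var}\rho$.
\end{corollary}

\begin{proof}
Add to each matrix an independent GOE matrix multiplied by a small $\eta$. Then (A2) holds \cite{Biane}. As $\eta\to0$, the new pairs $(\rho_l,\nu_l)$ converge weakly to the old ones. Since $\chi^2$ is weakly lower semicontinuous, Theorem~\ref{thm:main}(i) applies for small $\eta$. The means of $\nu$ and $\rho$ differ by $\alpha$, so Cauchy--Schwarz gives $\chi^2\ge\alpha^2/\operatorname{Var}\rho$.
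\end{proof}

With two matrices, the amplitude therefore only has to exceed the standard deviation of the noise spectrum, however far its edge may be.

For many weak matrices satisfying (A1)--(A3), the identity $\chi^2=\int(Q^{-1}-1)^2d\rho$ gives $s=\Phi\alpha^2+O(\alpha^3)$. Here $\Phi=4\int(\operatorname{Re}g)^2d\rho$ is the free Fisher information \cite{Voi}. With $L$ copies and $\alpha^2=c/(L\Phi)$, weak recovery is thus possible for large $L$ if $c>1$, and impossible if $c<1$.

\subsection{Correlated Noise}

Eq.~\eqref{eq:cond} extends beyond independent noises. In place of (A1)--(A3), assume the following.
\begin{itemize}
\item[(B)] The noises have a joint density proportional to $\exp[-\frac N2\Tr V(A_1,\dots,A_L)]$, where $V$ is a real noncommutative polynomial. Their norms are bounded by a constant w.h.p., and the normalized trace of each monomial converges to a constant.
\end{itemize}
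No convexity is required. For a unit vector $x$, expanding the trace gives
\begin{multline}
\Tr V\big((M_l-\alpha_lxx^\top)_l\big)-\Tr V\big((M_l)_l\big)\\
=\mathcal U(x^\top X_1x,\dots,x^\top X_nx),
\label{eq:U}
\end{multline}
where $\mathcal U$ is a polynomial and the $X_j$ are symmetrized monomials in the $M_l$. The limits $t_j=\lim v^\top X_jv$ are polynomials in the amplitudes and the limiting noise moments. Set
\begin{equation}
K=1+\sum_j\partial_j\mathcal U(t)\,(X_j-t_j).
\label{eq:Kcorr}
\end{equation}

\begin{theorem}\label{thm:corr}
Assume {\rm(B)}. The limiting spectral law $\mu$ of the matrix \eqref{eq:Kcorr} is carried by $(0,\infty)$, and Eq.~\eqref{eq:cond} defines a number $m\in[0,1)$. The bound in Theorem~\ref{thm:main}(ii) holds with this $m$. It is attained by the projection on the $d_N$ lowest eigenvectors of $K$, for some $d_N=o(N)$. If the second lowest eigenvalue exceeds a positive constant w.h.p., one can take $d_N=1$.
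\end{theorem}

The proof is in Appendix~\ref{app:corr}.

\section{The deformed GOE ensemble}
\label{sec:goe}

Let $W$ be a GOE matrix with off-diagonal variance $1/N$. For $A=W$ we have $Q=1+\alpha^2-\alpha\lambda$ on $[-2,2]$. The function $G=1-F(w)$ solves $1/G=1+\alpha^2+w-\alpha^2G$. Hence
\begin{equation}
S(y)=\min\{1,\alpha^2(1-y)\}.
\label{eq:Sgoe}
\end{equation}
For several such matrices, Eq.~\eqref{eq:state} gives $m^2=1-1/\sum_l\alpha_l^2$, the usual overlap of their weighted average.

Now let $A=B+\sigma W$, with $\sigma>0$ and $B=ODO^\top$. Here $D$ is diagonal with bounded i.i.d.\ entries, $O$ is Haar orthogonal, and $D,O,W$ are independent. Assumption (A1) is standard, and (A2) holds for every free convolution with a semicircle law \cite{Biane}. The density of $A$ is proportional to
\[
e^{-N\Tr A^2/4\sigma^2}\;\E_B\,e^{N\Tr(2AB-B^2)/4\sigma^2}.
\]
The second factor is log-convex by H\"older's inequality, so (A3) holds.

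The rotation $O$ expresses that the basis of the disorder is unknown. If that basis is known, the matrix counts as a plain GOE observation with amplitude $\alpha/\sigma$. Indeed, erasing the diagonal removes $D$ and changes $\sigma W+\alpha vv^\top$ by $o(1)$ in norm. Revealing $D$ shows that one cannot do better.

\section{Reweighted Wishart ensemble}

Let $A=T^{-1}\sum_{j=1}^Tf_j\,\xi_j\xi_j^\top$, with independent standard Gaussian vectors $\xi_j$ and positive, bounded, i.i.d.\ weights $f_j$. Suppose that $N/T\to q\in(0,1)$.

Assumption (A1) is again standard. For small $\eta,c>0$, w.h.p.\ more than $(1+c)N$ weights exceed $\eta$. So the smallest eigenvalue stays above a positive constant \cite{Sil}. The Stieltjes transform extends continuously to $\R\setminus\{0\}$ \cite{SC}, and zero is outside the support. This proves (A2).

To check (A3), write $A=YY^\top$, where $Y$ has columns $(f_j/T)^{1/2}\xi_j$. In polar coordinates $Y=A^{1/2}O$, the density of $A$ is proportional to
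\[
(\det A)^{\frac{T-N-1}2}\,\E_{D,O}\big[(\det D)^{-\frac N2}e^{-\frac T2\Tr(AOD^{-1}O^\top)}\big].
\]
Here $D=\operatorname{diag}(f_j)$, and $O$ is uniform among $N\times T$ matrices with orthonormal rows. The expectation is log-convex in $A$. It is finite almost everywhere, hence everywhere, on the positive definite cone. Also, $\log\lambda+C\lambda^2$ is convex away from zero for large $C$. Thus (A3) holds.

As an example, take weights with density $a(1-f)^{a-1}$ on $[0,1]$, with $a>2$. For $q>2/[(a-1)(a-2)]$ the BBP transition is discontinuous and occurs at $\aB=q$ \cite{BBCR}. The average of two such spiked matrices is a matrix of the same kind with ratio $q/2$. For large $a$, its threshold is $q/2$. But $\operatorname{Var}\rho=q\,\E f^2$, so pooling the same two matrices succeeds as soon as
\begin{equation}
\alpha>\sqrt{\frac{2q}{(a+1)(a+2)}} .
\end{equation}
For $q=1/2$ and $a=20$, these three amplitudes are $0.5$, $0.25$ and about $0.047$. The gain over averaging is unbounded as $a\to\infty$.

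\section{Scaling Theory near a Discontinuous BBP Threshold}

Consider one matrix satisfying (A1)--(A3), with upper edge $\lambda_+$. We call this edge \emph{regular and discontinuous} if:
\begin{itemize}
\item[(E)] $g$ is $C^1$ on a real neighborhood of $\lambda_+$, $\rho$ is positive just below $\lambda_+$, and $g(\lambda)\ne g(\lambda_+)$ for real $\lambda\neq\lambda_+$.
\end{itemize}
Appendix~\ref{app:edge} verifies (E) for both ensembles, strictly inside their discontinuous regimes. The threshold and the jump are \cite{BBCR}
\[
\aB=\frac1{g(\lambda_+)},\qquad m_*^2=-\frac1{\aB^2\,g'(\lambda_+)} .
\]
For $\alpha$ slightly below $\aB$, let $\lambda_\alpha$ be the solution of $\alpha\operatorname{Re}g(\lambda_\alpha)=1$ near $\lambda_+$. It satisfies $\lambda_+-\lambda_\alpha\sim m_*^2(\aB-\alpha)$. This is the point to which Ref.~\cite{BBCR} continues the outlier at finite $N$. At $N=\infty$ it is the center of a narrow peak of $\nu$, with mass close to $m_*^2$.

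We pool this matrix with an independent matrix $W+\beta vv^\top$, where $0<\beta<1$. By Eqs.~\eqref{eq:S} and \eqref{eq:Sgoe}, Eq.~\eqref{eq:state} becomes
\begin{equation}
1-m^2=\int\frac{\rho(d\lambda)}{|1-\alpha g(\lambda)|^2+\beta^2m^2}.
\end{equation}
In the next statement, the limit $N\to\infty$ has already been taken.

\begin{theorem}\label{thm:scaling}
Assume {\rm(A1)--(A3)} and {\rm(E)}. Let $\alpha\uparrow\aB$ and $\beta\downarrow0$ in such a way that
\[
\frac{\sqrt2\,\pi\alpha\,\rho(\lambda_\alpha)}{m_*\beta}\to b\in(0,\infty).
\]
If $b>1$, then eventually $m=0$. If $b\le1$, then
\begin{equation}
\boxed{\ \frac{m^2}{m_*^2}\to1-\frac b4\Big(b+\sqrt{b^2+8}\Big)\ }
\label{eq:scaling}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:scaling}. The scaling function depends neither on the ensemble nor on the shape of the edge. If $\rho(\lambda)\sim c(\lambda_+-\lambda)^{a-1}$, then $b$ is the limit of $[(\aB-\alpha)/\delta_\beta]^{a-1}$, with
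\begin{equation}
\boxed{\ \delta_\beta=\frac1{m_*^2}\Big(\frac{m_*\beta}{\sqrt2\,\pi c\,\aB}\Big)^{1/(a-1)}\ }
\end{equation}
The threshold moves down by $\delta_\beta$ to leading order, and the whole jump is rebuilt across this interval. For $a=3$ the shift is of order $\beta^{1/2}$. If the first noise were a GOE matrix, Eq.~\eqref{eq:Sgoe} would give a shift of order $\beta^2$.

\section{Discussion and Conclusions}

For the invariant noises studied here, a matrix below its BBP threshold has a definite value for inference. This value is the strength $s$, and it adds over independent observations. Near a regular discontinuous edge, $1-s$ is of order $\rho(\lambda_\alpha)^2$, as Appendix~\ref{app:scaling} shows. The matrix is then almost sufficient for recovery well before its outlier appears, and a very weak second observation supplies the rest.

The scope of the results has some limits. The bounds on all estimators concern a uniform or worst-case signal, and a structured prior may allow more. For Wishart noise with $q\ge1$ we prove only the sufficient condition of Corollary~\ref{cor:var}. For correlated noise we do not prove a spectral gap, so Theorem~\ref{thm:corr} in general returns a subspace. Finally, the Hessians of Ref.~\cite{ABC} have weights correlated with the signal and are not of the form \eqref{eq:model}. It would be interesting to find the pooling law for them.

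\appendix

\section{Volume Estimates on the Sphere}
\label{app:vol}

Fix $C$ such that $\max_l\|M_l\|\le C$ w.h.p. An \emph{observable} is a limit of real noncommutative polynomials in the $M_l$, uniformly over tuples of any size with norms at most $C$. Products of observables are observables, and so are continuous functions of symmetric ones.

Under (A1) or (B), the limits
\[
\tau(X)=\lim N^{-1}\Tr X,\qquad\varphi(X)=\lim v^\top Xv
\]
exist for every observable. It is enough to check this for monomials. Under (A1), the normalized traces of noise monomials converge by asymptotic freeness \cite{CS,MS}. The spikes change normalized traces by $O(1/N)$. Expanding the spikes in $v^\top Xv$ leaves products of quadratic forms of $v$ in noise monomials. Each of these concentrates on the normalized trace, because $v$ is uniform and independent of the noise.

Call a symmetric observable $K$ a \emph{precision} if
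\begin{equation}
\varphi(KX)=\tau(X)\quad\text{for every observable }X.
\label{eq:prec}
\end{equation}
Let $\mu$ and $\hat\mu$ be the laws of $K$ under $\tau$ and $\varphi$. Taking $X=f(K)$ gives $k\,\hat\mu(dk)=\mu(dk)$. So both laws vanish on $(-\infty,0)$, $\mu\{0\}=0$, and
\begin{equation}
\hat\mu\{0\}=1-\int k^{-1}\mu(dk).
\label{eq:atom}
\end{equation}
Since $|(|K|-K)v|\to0$, the observable $|K|$ is a precision with the same two laws. Put
\[
I_K=\frac12\int\log k\;\mu(dk),\qquad G_K(w)=\int\frac{\mu(dk)}{k+w}.
\]
Both are finite for $w\ge0$, by Eq.~\eqref{eq:atom}.

We use one elementary fact. For $B\succ0$, the direction of a centered Gaussian vector with covariance proportional to $B^{-1}$ has density
\begin{equation}
(\det B)^{1/2}(x^\top Bx)^{-N/2}
\label{eq:acg}
\end{equation}
with respect to $\omega$.

\begin{lemma}\label{lem:lower}
Let $K$ be a precision, let $X_1,\dots,X_n$ be symmetric observables, and let $0<\eps<1$. The set
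\[
\mathcal E_\eps=\{x:|x^\top X_jx-\varphi(X_j)|\le\eps\ \text{ for all }j\}
\]
satisfies $\omega(\mathcal E_\eps)\ge e^{-N(I_K+\eps)}$ w.h.p.
\end{lemma}

\begin{proof}
We may assume that $K\succeq0$, and that $1$ and $K$ are among the $X_j$. Fix $w>0$ and let $R=(K+w)^{-1}$. Given the data and $v$, draw $\xi\sim\mathcal N(0,R/N)$ and set $u=wRv+\xi$. For a symmetric observable $X$,
\[
u^\top Xu\to w^2\varphi(RXR)+\tau(RX).
\]
Eq.~\eqref{eq:prec} and $KR=1-wR$ give
\begin{align*}
\tau(RX)&=\varphi(X)-w\varphi(RX),\\
\tau(RXR)&=\varphi(XR)-w\varphi(RXR).
\end{align*}
As $\varphi(XR)=\varphi(RX)$, the limit above equals $\varphi(X)-w\tau(RXR)$. The last term is bounded by $\|X\|\int w(k+w)^{-2}\mu(dk)$. This tends to zero with $w$, because the integrand is dominated by $1/k$.

For small $w$, therefore, w.h.p.\ the direction of $u$ lies in $\mathcal E_{\eps/2}$ with conditional probability at least $1/2$. The likelihood ratio of the law of $u$ to that of $\xi$ has second moment $\exp(Nw^2v^\top Rv)\le e^{Nw}$. By Cauchy--Schwarz, the direction of $\xi$ lies in $\mathcal E_{\eps/2}$ with probability at least $e^{-Nw}/4$.

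On this set $x^\top Kx\ge1-\eps/2$, because $\varphi(K)=1$. Also $\int\log(1+w/k)\,d\mu\le w$. So the density \eqref{eq:acg} with $B=K+w$ is at most $\exp N[I_K+w/2+\eps/2+o(1)]$ there. Taking $w<\eps/3$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:converse}
Let $K$ be a precision, and suppose that
\begin{equation}
N^{-1}\log\pi_M(v)\le I_K+o(1).
\label{eq:info}
\end{equation}
Then the bound in Theorem~\ref{thm:main}(ii) holds with $\hat\mu\{0\}$ in place of $m^2$. Moreover $N^{-1}\log\pi_M(v)\to I_K$.
\end{lemma}

\begin{proof}
Assume again that $K\succeq0$. Let
\[
\mathcal C=\{x:\ x^\top Kx\le1+\eps,\ |\Pi x|^2\ge y\},
\]
and put $B=K+\eps+w(1-\Pi)$ with $w\ge0$. On $\mathcal C$ we have $x^\top Bx\le e^{2\eps+w(1-y)}$. Since $\Pi$ has rank $o(N)$ and $B\succeq\eps$,
\begin{align*}
N^{-1}\log\det B&\to\int\log(k+\eps+w)\,d\mu\\
&\ge2I_K+wG_K(w),
\end{align*}
uniformly in $\Pi$. The density \eqref{eq:acg} has integral one, so
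\begin{equation}
\frac{\log\omega(\mathcal C)}N\le-I_K+\eps-\frac w2\big[y-1+G_K(w)\big]+o(1).
\label{eq:upper}
\end{equation}
If $y>\hat\mu\{0\}$, the bracket is positive for small $w>0$, by Eq.~\eqref{eq:atom}. Fix such a $w$ and then take $\eps$ small. The posterior mass of $\mathcal C\cap\{\pi_M\le e^{N(I_K+\eps)}\}$ is then exponentially small w.h.p. Given the data, $v$ is a sample from the posterior, so w.h.p.\ it lies outside this set. But w.h.p.\ it satisfies $v^\top Kv\le1+\eps$ and $\pi_M(v)\le e^{N(I_K+\eps)}$. Hence $|\Pi v|^2<y$ w.h.p.

For the last claim, use Eq.~\eqref{eq:upper} with $y=w=0$. It shows that $\mathcal C\cap\{\pi_M\le e^{N(I_K-2\eps)}\}$ has vanishing posterior mass.
\end{proof}

\section{Information in a Single Matrix}
\label{app:one}

For one matrix, Eq.~\eqref{eq:RN} says that $Q(M)$ is a precision.

\begin{lemma}\label{lem:one}
For one matrix satisfying {\rm(A1)--(A3)}, Eq.~\eqref{eq:info} holds with $K=Q(M)$.
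\end{lemma}

\begin{proof}
Write $A_x=M-\alpha xx^\top$, so that $A_v=A$ and
\begin{equation}
\pi_M(v)=p(A)\Big/\int p(A_x)\,\omega(dx).
\label{eq:bayes}
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $A$, and let $\lambda_i^x$ be those of $A_x$.

\emph{Step 1: partial sums of eigenvalues.} Let $\theta_x(t)$ be the number of eigenvalues of $M$ above $t$, minus the same number for $A_x$. By interlacing, $\theta_x\in\{0,1\}$. The determinant lemma gives, for large $z$,
\[
1+\alpha\,x^\top(z-M)^{-1}x=\exp\int\frac{\theta_x(t)\,dt}{z-t}.
\]
So each moment of $\theta_x$ is a polynomial, independent of $N$, in finitely many of the numbers $x^\top M^jx$.

The functions from a fixed bounded interval to $[0,1]$ form a weakly compact set. Moments separate its points, and on this set weak convergence implies uniform convergence of $t\mapsto\int_t^\infty\theta$. Given $\eps>0$, we can therefore choose $n$ and $\eps'\le\eps$ with the following property. Let $\mathcal E=\mathcal E_{\eps'}$ be built from $M,\dots,M^n$. If $x,v\in\mathcal E$, then for all $t$
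\[
|\Tr(A_x-t)_+-\Tr(A-t)_+|=\Big|\int_t^\infty(\theta_v-\theta_x)\Big|\le\eps .
\]
Since $\sum_{i\le k}\lambda_i=\min_t[kt+\Tr(A-t)_+]$, this implies
\begin{equation}
\Big|\sum_{i\le k}(\lambda_i^x-\lambda_i)\Big|\le\eps\quad\text{for all }k.
\label{eq:kyfan}
\end{equation}
In particular $|\lambda_i^x-\lambda_i|\le2\eps$. Note that $v\in\mathcal E$ w.h.p. So for small $\eps$, w.h.p.\ the spectrum of $A_x$ lies in $U$ for every $x\in\mathcal E$.

\emph{Step 2: the gradient of the log-density.} The function $\Psi(\lambda)=\log p(\operatorname{diag}\lambda)+CN|\lambda|^2$ is symmetric and convex on $U^N$. At almost every ordered $\lambda$ it is differentiable, with $\partial_1\Psi\ge\dots\ge\partial_N\Psi$.

The ordered eigenvalues have density proportional to $p(\operatorname{diag}\lambda)\prod_{i<j}(\lambda_i-\lambda_j)$. Fix $\eta>0$ smaller than the distance from $U_0$ to the complement of $U$. On the event $\{\lambda\in U_0^N,\ \partial_1\Psi>C_1N\}$, move $\lambda_1$ to $\lambda_1+\eta$. This preserves Lebesgue measure and increases the Vandermonde factor. By convexity it multiplies $p$ by at least $e^{N\eta(C_1-C_2)}$, where $C_2$ does not depend on $C_1$. For $C_1>C_2$ the event is thus exponentially unlikely. Moving $\lambda_N$ down treats $\partial_N\Psi$ in the same way. Hence $\max_i|\partial_i\Psi|\le C_1N$ w.h.p.

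\emph{Step 3: conclusion.} Convexity, summation by parts and Eq.~\eqref{eq:kyfan} give, for $x\in\mathcal E$,
\[
\Psi(\lambda^x)-\Psi(\lambda)\ge\sum_i\partial_i\Psi\,(\lambda_i^x-\lambda_i)\ge-3C_1N\eps .
\]
Also $|\Tr A_x^2-\Tr A^2|=2\alpha|x^\top Mx-v^\top Mv|\le4\alpha\eps$. So $p(A_x)\ge e^{-C_3N\eps}p(A)$ on $\mathcal E$, with $C_3$ independent of $\eps$. Restrict the integral in Eq.~\eqref{eq:bayes} to $\mathcal E$, apply Lemma~\ref{lem:lower}, and let $\eps\to0$.
\end{proof}

\section{Spectrum of the Pooled Matrix}
\label{app:spec}

Here we assume (A1) and (A2), and prove parts (i) and (iv) of Theorem~\ref{thm:main}. Put $K_l=Q_l(M_l)$, let $\mu_l$ be its limiting spectral law, and write $\Sigma=\sum_lS_l$. By Lemma~\ref{lem:S}, $\Sigma>1$ on $(0,m^2)$ and $\Sigma<1$ on $(m^2,1)$. At a fixed $y$, each strict inequality persists under small changes of the amplitudes. This proves (iv).

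\subsection{The pooled matrix is a precision}

Let $\mathcal H$ be the free product of the spaces $\mathcal H_l=L^2(\rho_l)$, with the constant functions identified with a unit vector $\Omega$ \cite{MS}. It decomposes as
\[
\mathcal H=\R\Omega\oplus\mathcal W_1\oplus\dots\oplus\mathcal W_L .
\]
Here $\mathcal W_l$ is spanned by the alternating tensor products of centered functions whose first factor lies in $\mathcal H_l$. Let $\mathsf A_l$ be left multiplication by the variable of $\mathcal H_l$, and let $\mathsf M_l=\mathsf A_l+\alpha_l\Omega\Omega^\top$. The expansion in Appendix~\ref{app:vol} shows that $\varphi(P)=\langle\Omega,P(\mathsf M)\Omega\rangle$ for every polynomial $P$.

Consider $P=P_1(\mathsf M_{l_1})\cdots P_n(\mathsf M_{l_n})$, where consecutive indices differ and $\int P_i\,d\rho_{l_i}=0$. We claim that
\[
P\Omega\in\varphi(P)\Omega+\mathcal W_{l_1}.
\]
This follows by induction from two facts. First, $\mathsf M_l$ preserves $\mathcal H_l\subset\R\Omega\oplus\mathcal W_l$. Second, if $\psi\in\mathcal W_{l'}$ with $l'\ne l$, all the vectors $\mathsf A_l^j\psi$ are orthogonal to $\Omega$. So $f(\mathsf M_l)\psi=f(\mathsf A_l)\psi$, and this lies in $\mathcal W_l$ for every centered polynomial $f$.

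Since $f(\mathsf M_l)\Omega\in\mathcal H_l$, the claim gives
\begin{equation}
\varphi\big(f(M_l)P\big)=\varphi(P)\int f\,d\nu_l\qquad(l\ne l_1)
\label{eq:cfree}
\end{equation}
for every continuous $f$. This is the conditional freeness of Refs.~\cite{BLS,CDG}.

By Eq.~\eqref{eq:RN}, it follows that $\varphi(K_lP)=\varphi(P)$ for $l\ne l_1$. For $l=l_1$, apply Eq.~\eqref{eq:cfree} to $f=Q_lP_1$ and the remaining factors. This gives $\varphi(K_lP)=0$, because $\int Q_lP_1\,d\nu_l=\int P_1\,d\rho_l=0$. Summing,
\[
\varphi(KP)=(L-1)\varphi(P)-(L-1)\varphi(P)=0.
\]
By freeness $\tau(P)=0$ too. Also $\varphi(K)=1$. The constants and the products $P$ span all polynomials, so $K$ is a precision.

\subsection{The mass of the zero mode}

The law $\mu$ is $\mu_1\boxplus\dots\boxplus\mu_L$, shifted by $-(L-1)$. Define
\begin{align}
z(y)&=\sum_lw_l(y)-\frac{(L-1)y}{1-y}\nonumber\\
&=\frac{y}{1-y}\,[1-\Sigma(y)].
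\label{eq:z}
\end{align}
Additivity of the $R$-transform says that $G_K(z(y))=1-y$ for $y$ near $1$. On $(m^2,1)$, the functions $w_l$ and $z$ are positive and analytic. The function $G_K$ is analytic on $(0,\infty)$, since $\mu$ has no negative mass. So the identity holds on all of $(m^2,1)$. As $y\downarrow m^2$, Eq.~\eqref{eq:z} gives $z(y)\to0$, whether or not $m=0$. By Eq.~\eqref{eq:atom},
\begin{equation}
\hat\mu\{0\}=m^2 .
\label{eq:mass}
\end{equation}

We also compute $I_K$. On $(m^2,1)$, the function
\[
\int\log(k+z(y))\,d\mu-\sum_l\int\log(Q_l+w_l(y))\,d\rho_l
\]
has derivative $(1-y)(z'-\sum_lw_l')=-(L-1)/(1-y)$. As $y\to1$, both $z$ and the $w_l$ are asymptotic to $1/(1-y)$. So the function equals $(L-1)\log(1-y)$. Letting $y\downarrow m^2$ shows that $I_K$ is the number $I$ of Theorem~\ref{thm:main}(iii).

\subsection{The spectral gap}

Suppose that $m>0$. Every $w_l(m^2)$ is positive. So we can fix $y<m^2$ such that $w_l=w_l(y)>0$ for all $l$. Then $z(y)<0$. Let $K'$ and $K'_l$ be the compressions of $K$ and $K_l$ to $v^\perp$. We show that
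\begin{equation}
\lambda_{\min}(K')\ge-z(y)-o(1).
\label{eq:gap}
\end{equation}

Given $v$, the $K_l'$ are independent, positive semidefinite and orthogonally invariant, with limiting laws $\mu_l$. Couple them with independent GOE matrices $W_l$ of size $N-1$, so that $W_l$ and $K_l'$ have the same eigenvectors in the same order. Let $\kappa_l$ be the quantile function of $\mu_l$, set to zero on $(-\infty,0]$. Let $\mathcal N_{\rm sc}$ be the semicircle distribution function. For $\eta>0$ define the nonnegative continuous function
\[
h_l(x)=\frac1\eta\int_\eta^{2\eta}\kappa_l\big(\mathcal N_{\rm sc}(x)-t\big)\,dt .
\]
Order the eigenvalues increasingly. Convergence of the spectral laws and positivity of $K_l'$ give, w.h.p.\ for all $i$,
\[
h_l(\lambda_i(W_l))\le\kappa_l(i/N-\eta/2)\le\lambda_i(K_l')+\eta .
\]
Thus $K_l'\succeq h_l(W_l)-\eta$.

Schultz's theorem \cite{Schultz} states that the norm of any polynomial in independent GOE matrices converges almost surely to the norm of that polynomial in free semicircular operators $\mathsf W_l$. By polynomial approximation, the lowest eigenvalue of $\sum_lh_l(W_l)$ converges to the bottom of the spectrum of $\sum_lh_l(\mathsf W_l)$.

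Realize the $\mathsf W_l$ on a free product as above, and set $\gamma_l=\langle\Omega,(h_l(\mathsf W_l)+w_l)^{-1}\Omega\rangle$. On $\mathcal H_l$, Cauchy--Schwarz gives $h_l+w_l\succeq\Omega\Omega^\top/\gamma_l$. Under the identification $\mathcal H\cong\mathcal H_l\otimes\mathcal W_l^\perp$, this becomes
\[
h_l(\mathsf W_l)+w_l\succeq\mathsf P_l/\gamma_l ,
\]
where $\mathsf P_l$ projects on $\mathcal W_l^\perp$. Since $\sum_l\mathsf P_l\succeq L-1$,
\[
\sum_lh_l(\mathsf W_l)\succeq\frac{L-1}{\max_l\gamma_l}-\sum_lw_l .
\]
As $\eta\to0$, the law of $h_l(\mathsf W_l)$ tends to $\mu_l$, so $\gamma_l\to1-y$. Subtracting $L-1$ gives Eq.~\eqref{eq:gap}.

By interlacing, w.h.p.\ $K$ has at most one eigenvalue below $|z(y)|/2$. Its spectral measure in the direction $v$ converges to $\hat\mu$, which has an atom $m^2$ at zero. So the lowest eigenvalue tends to zero and its squared overlap tends to $m^2$. This proves (i).

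\section{Optimality of the Pooled Eigenvector}
\label{app:opt}

We prove parts (ii) and (iii) of Theorem~\ref{thm:main}. By Lemma~\ref{lem:converse} and Appendix~\ref{app:spec}, it is enough to establish Eq.~\eqref{eq:info} for the pooled data.

Let $\pi_l$ be the posterior density given $M_l$ alone, and put $I_l=\frac12\int\log Q_l\,d\rho_l$. Then
\[
\pi_M(v)=\frac{\prod_l\pi_l(v)}{Z},\qquad Z=\int\prod_l\pi_l\,d\omega .
\]
Lemma~\ref{lem:one} bounds the numerator by $\exp[N\sum_lI_l+o(N)]$. It remains to bound $Z$ from below.

Let $P_0$ be the product of the marginal laws of the $M_l$. By Bayes' formula, $Z$ is the density of the true law of the data with respect to $P_0$. Introduce the auxiliary densities
\[
\tilde\pi_l(x)=Z_l^{-1}e^{-\frac N2x^\top K_lx},\qquad\tilde Z=\int\prod_l\tilde\pi_l\,d\omega ,
\]
where $Z_l$ normalizes $\tilde\pi_l$. The marginal law of $M_l$ is invariant, so $\E_{P_0}\tilde\pi_l(x)$ does not depend on $x$. It therefore equals one, and $\E_{P_0}\tilde Z=1$ by independence. Under the true law this gives $\E[\tilde Z/Z]\le1$. By Markov's inequality, $Z\ge\tilde Z/N$ w.h.p.

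We now estimate $\tilde Z$. The inequality $e^{-t}\le1/(et)$ and Eq.~\eqref{eq:acg} give, for every $w>0$,
\[
Z_l\le e^{N(w-1)/2}\det(K_l+w)^{-1/2}.
\]
Hence $N^{-1}\log Z_l\le-\frac12-I_l+o(1)$. Lemma~\ref{lem:lower}, applied to the single observable $K$, gives
\[
\frac1N\log\int e^{-\frac N2x^\top Kx}\,d\omega\ge-\frac12-I_K-o(1).
\]
Since $\sum_lK_l=K+L-1$, these two bounds yield
\[
N^{-1}\log\tilde Z\ge\sum_lI_l-I_K-o(1).
\]
This proves Eq.~\eqref{eq:info} and completes the proof of Theorem~\ref{thm:main}.

\section{Proof for Correlated Noise}
\label{app:corr}

By Eq.~\eqref{eq:U}, the posterior density is proportional to $\exp[-\frac N2\mathcal U(t(x))]$, where $t_j(x)=x^\top X_jx$. Let $K_x$ be the matrix \eqref{eq:Kcorr} with $t(x)$ in place of $t$.

For a polynomial observable $X$, consider the tangent vector field $e(x)=Xx-(x^\top Xx)x$ on the sphere. Its divergence is $\Tr X-Nx^\top Xx$. Adding $e\cdot\nabla\log\pi_M$, we find
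\begin{align*}
\operatorname{div}(\pi_Me)&=N\Delta\,\pi_M,\\
\Delta(x)&=N^{-1}\Tr X-x^\top K_xXx .
\end{align*}
Multiply by $\Delta$ and integrate by parts. When the $M_l$ have bounded norms, $|e|$ and $|\nabla\Delta|$ are bounded independently of $N$. Thus
\[
\int\Delta^2\pi_M\,d\omega=-\frac1N\int(e\cdot\nabla\Delta)\,\pi_M\,d\omega=O(1/N).
\]
Since $v$ is a posterior sample, $\Delta(v)\to0$. As $t(v)\to t$, this says that $K$ is a precision. Eq.~\eqref{eq:atom} now gives the claims on $\mu$ and $m$.

Apply Lemma~\ref{lem:lower} to $X_1,\dots,X_n$. On $\mathcal E_\eps$ we have $|\mathcal U(t(x))-\mathcal U(t(v))|\le C\eps$ w.h.p. So $\pi_M(v)\le e^{CN\eps}/\omega(\mathcal E_\eps)$, which proves Eq.~\eqref{eq:info}. Lemma~\ref{lem:converse} gives the upper bound.

For attainment, let $\eta_N\to0$ slowly enough. The spectral projection of $K$ on $(-\infty,\eta_N]$ has rank $o(N)$, because $\mu((-\infty,0])=0$. It captures the mass $\hat\mu\{0\}=m^2$ of the signal. Under the gap condition its rank is at most one. This proves Theorem~\ref{thm:corr}.

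\section{Derivation of the Scaling Function}
\label{app:scaling}

Put $\Gamma=\pi\alpha\rho(\lambda_\alpha)$, which is positive and tends to zero. Change variables by $\lambda=\lambda_\alpha+\alpha m_*^2\Gamma t$. We have $1-\alpha g(\lambda_\alpha)=-i\Gamma$, and $g'$ is continuous and real at $\lambda_+$. Therefore, for fixed $t$,
\[
1-\alpha g(\lambda)=\Gamma\,[t-i+o(1)].
\]
It follows that
\[
\frac{Q}{\Gamma^2}\to1+t^2,\qquad\frac{\rho}{Q}\,\frac{d\lambda}{dt}\to\frac{m_*^2}{\pi(1+t^2)} .
\]

In a small fixed neighborhood of $\lambda_+$, continuity of $g'$ also gives $|1-\alpha g|\ge\Gamma|t-i|/2$. Outside it, $Q$ is bounded below by (E). So $Q$ has no zero, and $d\nu=\rho\,d\lambda/Q$. Since $\pi\alpha\rho\le|1-\alpha g|$, the measure $\Gamma^2\rho\,Q^{-2}d\lambda$ is at most $C(1+t^2)^{-3/2}dt$ in the neighborhood. Its mass outside is $O(\Gamma^2)$. Dominated convergence gives, locally uniformly in $u\ge0$,
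\begin{align}
\Gamma^2\int\frac{d\nu}Q&\to\int\frac{m_*^2\,dt}{\pi(1+t^2)^2}=\frac{m_*^2}2,\label{eq:chi}\\
F(u\Gamma^2)&\to\int\frac{m_*^2\,u\,dt}{\pi(1+t^2)(1+t^2+u)}\nonumber\\
&=m_*^2\big[1-(1+u)^{-1/2}\big].\label{eq:Flim}
\end{align}

The second matrix has strength $\beta^2$. So $m>0$ exactly when $\beta^2\int d\nu/Q>1$. By Eq.~\eqref{eq:chi}, the left side tends to $b^{-2}$. This settles the case $b>1$.

Next, $\Sigma(y)-1$ has the sign of $F(\beta^2y)-y$. For $y=m_*^2r\in(0,1)$, Eq.~\eqref{eq:Flim} gives
\[
\frac{F(\beta^2y)-y}{m_*^2}\to1-\Big(1+\frac{2r}{b^2}\Big)^{-1/2}-r .
\]
The limit is strictly concave in $r$, vanishes at zero, and has slope $b^{-2}-1$ there. For $b=1$ it is negative for all $r>0$, so $m\to0$. For $b<1$ it changes sign once, at the solution in $(0,1)$ of $2(1-r)^2=b^2(2-r)$. Hence $m^2/m_*^2$ tends to this solution, which is Eq.~\eqref{eq:scaling}.

\section{The Edge Condition in the Two Ensembles}
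\label{app:edge}

Let the diagonal entries, or the weights, have density $P(x)=a(1-x)^{a-1}$ on $[0,1]$, with $a>2$. Extended by zero, $P$ has a H\"older continuous derivative near $1$. Its Stieltjes transform $g_P$ is therefore $C^1$ up to the real axis near that point. We use the self-consistent equations and edge locations of Ref.~\cite{BBCR}; see also Refs.~\cite{LS,KLP}.

For the deformed GOE, assume $\sigma^2<(a-2)/a$. The continuous function $\zeta=\lambda-\sigma^2g(\lambda)$ satisfies $g=g_P(\zeta)$ and
\[
\lambda=\Lambda(\zeta):=\zeta+\sigma^2g_P(\zeta).
\]
The edge corresponds to $\zeta=1$, where $\Lambda'(1)=1-\sigma^2a/(a-2)>0$. So $\zeta$ and $g$ are $C^1$ near $\lambda_+$. Expand $\operatorname{Im}\Lambda(\zeta)=0$ around $\operatorname{Re}\zeta$, using $\operatorname{Im}\zeta=-\pi\sigma^2\rho$. This gives
\[
[\Lambda'(1)+o(1)]\,\rho(\lambda)=P(\operatorname{Re}\zeta),
\]
and hence $\rho(\lambda)\sim c(\lambda_+-\lambda)^{a-1}$ with $c>0$. Finally, if $g(\lambda)=g(\lambda_+)$, then $\zeta$ is real and $g_P(\zeta)=g_P(1)$. On the real axis, $g_P$ is real and positive only on $[1,\infty)$, where it is strictly decreasing. So $\zeta=1$ and $\lambda=\lambda_+$.

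For the reweighted Wishart ensemble, assume $2/[(a-1)(a-2)]<q<1$. Now
\[
\lambda=\Lambda(g):=\frac1g+\E\frac f{1-qfg}.
\]
The edge corresponds to $g=1/q$. Near this point $\Lambda$ is $C^1$ up to the real axis, and $\Lambda'(1/q)<0$. The same argument gives differentiability of $g$ and the power law for $\rho$. The equation $\lambda=\Lambda(g)$ shows directly that $g=1/q$ only at $\lambda_+$. Thus (E) holds in both cases.

\end{document}
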